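\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tm}{\mathcal{T}_\mu}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of stability for Ornstein-Uhlenbeck equations]{A short proof of logarithmic stability for initial data in Ornstein-Uhlenbeck equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chorfi and Maniar derived logarithmic stability for the initial data of nondegenerate Ornstein-Uhlenbeck equations, measured on a thick set, from observability inequalities and logarithmic convexity. We give a short, self-contained proof of their two theorems that needs neither result. On one time interval adapted to the datum, the solution is not too small on $\R^N$ and not too large on a complex neighborhood of $\R^N$. Jensen's inequality then prevents it from being too small on a thick set. The proof also improves both rates, in terms of the $L^2$-norm $\delta$ of the measurement. For a stable drift and the invariant measure, we obtain $|\log\delta|^{-\varepsilon}$ for data bounded in the domain of the fractional power of order $\varepsilon\in(0,1)$. For the Lebesgue measure and diffusion of order $2s>1$, we obtain $|\log\delta|^{-2s}$ for data bounded in the domain of the generator.
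\end{abstract}

\maketitle

\section{Introduction}
Fix a dimension $N\ge1$, a time $T>0$, and real $N\times N$ matrices $Q$ and $B$, with $Q$ symmetric and positive definite. For $s>0$, they define the Ornstein-Uhlenbeck equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t u=-\tr^s(-Q\nabla^2u)+Bx\cdot\nabla u, & 0<t<T,\quad x\in\R^N,\\
u|_{t=0}=u_0,
\end{cases}
\end{equation}
in which $\tr^s(-Q\nabla^2\cdot)$ has Fourier symbol $(Q\xi\cdot\xi)^s$. The classical equation corresponds to $s=1$. We work in two settings, and write $\|\cdot\|$ for the norm of the one under discussion:
\begin{itemize}
\item the space $L^2_\mu=L^2(\R^N,\dd\mu)$, where $s=1$, the drift $B$ is stable (its eigenvalues have negative real parts), and $\mu$ is the invariant Gaussian measure. The generator is denoted by $\A_\mu$;
\item the space $L^2=L^2(\R^N,\dd x)$, where $s>\frac12$ and $B$ is arbitrary. The generator is denoted by $\A$.
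\end{itemize}

The inverse problem is to recover $u_0$ from the values of $u$ on $(0,T)\times\omega$, for a thick set $\omega\subset\R^N$ (Definition \ref{thick}). According to the setting, the size of this measurement is
\[
\delta=\|u\|_{L^2(0,T;L^2(\omega,\dd\mu))}\qquad\text{or}\qquad\delta=\|u\|_{L^2(0,T;L^2(\omega))}.
\]
As the problem is ill-posed, one assumes that a stronger norm of $u_0$ is at most $M$, and looks for an exponent $\beta>0$ such that
\begin{equation}\label{goal}
\|u_0\|\le CM\Big(\log\frac M\delta\Big)^{-\beta}\qquad\text{whenever }\delta<M.
\end{equation}
The right-hand side is read as $0$ when $\delta=0$.

Garc\'ia and Takahashi \cite{GT} deduced such estimates from final state observability for self-adjoint generators. Their scheme was carried over to analytic semigroups in \cite{ACM}, and to \eqref{eq} in $L^2$ with $s=1$ and $Q=I_N$ in \cite{CM1}. Chorfi and Maniar \cite[Theorems 3.4 and 4.2]{CM} then treated both settings above. In $L^2_\mu$, their proof gives an exponent $\beta<\varepsilon$ for data bounded in $D((-\A_\mu)^\varepsilon)$. It combines the analyticity of the semigroup, the Krein-Prozorovskaya logarithmic convexity theorem \cite{KP}, interpolation and embedding of vector-valued Sobolev spaces, and observability results from \cite{BEP,BP}. In $L^2$, they obtain $\beta=1$ for data bounded in $D(\A)$, with the measurement taken in $H^1(0,T;L^2(\omega))$. Here they establish a logarithmic convexity inequality and apply it to $\partial_tu$, together with the observability theorem of \cite{AB}. The survey \cite{Ch} follows the same route. For fractional heat equations on bounded domains, Yu and Li \cite{YL} recently used a spectral cut-off in place of convexity, but still pass through a spectral inequality and a Lebeau-Robbiano iteration.

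We prove \eqref{goal} for the same two classes of data, with $\beta=\varepsilon$ and $\beta=2s$ respectively, and without measuring $\partial_tu$. This contains both theorems of \cite{CM}. (That paper also describes $D((-\A_\mu)^\varepsilon)$ by a formula which defines a larger space. Remark \ref{space} shows that stability fails there.) The simplification comes from not passing through the final state $u(T)$. We compare the measurement directly with $u_0$ on a single time interval, so that no iteration is needed. No observability, spectral or Carleman inequality is invoked. Apart from the explicit solution formulas, we use only textbook facts.

The ingredients have earlier sources. Lemma \ref{key} is a form of a known interpolation inequality for analytic functions; see Wang and Zhang \cite[Section 3]{WZ}, who combine it with bounds on complex strips to prove observability for fractional heat equations, and also \cite{HS,WWZZ}. Our short proof of it adapts the harmonic measure approach to the Logvinenko-Sereda theorem \cite{HJ}, with a slit domain as in Bourgain and Dyatlov \cite{BD}. Bounding the measurement from below in terms of the ratio of two norms of $u_0$ is a familiar device for the heat equation \cite{BaP,Ph}. What we add is the direct argument that joins these ideas for \eqref{eq}, and the resulting rates.

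Section \ref{sec2} records the solution formulas and a normalization. Section \ref{sec3} contains the lemma on thick sets and the estimate in $L^2_\mu$. Section \ref{sec4} applies the same lemma to the fractional equation.

\section{Preliminaries}\label{sec2}
The letters $c$ and $C$ denote positive constants that depend only on $N,Q,B,T,\omega$, and on $\varepsilon$ or $s$. They never depend on $u_0$, $M$ or $t$. The dot product is extended bilinearly to $\mathbb C^N$, and domains of operators carry their graph norms. Since $Q^{1/2}\e^{\tau B^\top}$ is invertible and continuous in $\tau$,
\begin{equation}\label{ell}
c|\xi|\le|Q^{1/2}\e^{\tau B^\top}\xi|\le C|\xi|,\qquad 0\le\tau\le T,\quad\xi\in\R^N.
\end{equation}

\subsection{The semigroup in \texorpdfstring{$L^2_\mu$}{the weighted space}}
Let $s=1$ and let $B$ be stable. For $0<t\le\infty$, put
\[
Q_t=\int_0^t\e^{\tau B}Q\e^{\tau B^\top}\dd\tau,\qquad
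g_t(x)=\frac{\e^{-\frac14Q_t^{-1}x\cdot x}}{(4\pi)^{N/2}(\det Q_t)^{1/2}}.
\]
Then $\dd\mu=\rho\,\dd x$ with $\rho=g_\infty$, and Kolmogorov's formula
\begin{equation}\label{kol}
u(t,x)=(\Tm(t)u_0)(x)=\int_{\R^N}g_t(\e^{tB}x-x')\,u_0(x')\,\dd x'
\end{equation}
defines a $C_0$-semigroup of contractions on $L^2_\mu$; see \cite{LMP}. Like every such semigroup, it satisfies
\begin{equation}\label{hol}
\|u(t)-u_0\|\le Ct^\varepsilon\|(-\A_\mu)^\varepsilon u_0\|,\qquad u_0\in D((-\A_\mu)^\varepsilon),\quad0<\varepsilon<1.
\end{equation}
This is the moment inequality $\|(-\A_\mu)^{1-\varepsilon}f\|\le C\|f\|^\varepsilon\|\A_\mu f\|^{1-\varepsilon}$, $f\in D(\A_\mu)$ (see \cite[Section 6.6]{Ha}), applied to $f=\int_0^t\Tm(\tau)(-\A_\mu)^\varepsilon u_0\,\dd\tau$.

\subsection{The semigroup in \texorpdfstring{$L^2$}{the unweighted space}}
With its maximal domain, $\A$ generates a $C_0$-semigroup on $L^2$; see \cite{AB}. The Fourier transform $\widehat f(\xi)=\int f(x)\e^{-\ii x\cdot\xi}\dd x$ turns \eqref{eq} into a transport equation, whose solution is
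\begin{equation}\label{fou}
\widehat u(t,\e^{tB^\top}\xi)=\e^{-t\tr B-a_t(\xi)}\,\widehat{u_0}(\xi),\qquad
a_t(\xi)=\int_0^t|Q^{1/2}\e^{\tau B^\top}\xi|^{2s}\dd\tau.
\end{equation}

\subsection{Normalization}\label{norm}
Estimate \eqref{goal} is trivial for $u_0=0$, and is unchanged when $u_0$ and $M$ are multiplied by the same positive number. We may therefore assume $\|u_0\|=1\le M$. It then suffices to prove
\begin{equation}\label{red}
\delta\ge\exp\big(-CM^{1/\beta}\big),
\end{equation}
because this gives $\log(M/\delta)\le\log M+CM^{1/\beta}\le(\beta+C)M^{1/\beta}$.

\section{Stability estimate in \texorpdfstring{$L^2_\mu(\R^N)$}{the weighted space}}\label{sec3}
In both settings, the proof of \eqref{red} follows the pattern
\begin{gather*}
\text{lower bound on }\R^N\ +\ \text{upper bound near }\R^N\text{ in }\mathbb C^N\\
\Longrightarrow\ \text{lower bound on }\omega.
\end{gather*}
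We begin with this implication, which does not involve the equation.

\begin{definition}\label{thick}
A measurable set $\omega\subset\R^N$ is \emph{thick} if, for some $L,\gamma>0$, every set $\omega\cap(x+[0,L]^N)$, $x\in\R^N$, has Lebesgue measure at least $\gamma$.
\end{definition}

Using rectangles, as in \cite{CM}, gives the same class of sets. Removing a null set, we may assume that $\omega$ is Borel. For an entire function $f$ on $\mathbb C^N$, we write
\[
[f]=\sup\big\{\|f(\cdot+\ii y)\|_{L^2}\colon y\in[-4L,4L]^N\big\}.
\]

\begin{lemma}\label{key}
Let $\omega$ be thick. There is $k=k(N,L,\gamma)>0$ such that, for every entire function $f$ and every $\eta\ge1$,
\[
\|f\|_{L^2}\ge\e^{-\eta}\quad\text{and}\quad[f]\le\e^{\eta}\qquad\Longrightarrow\qquad\|f\|_{L^2(\omega)}\ge\e^{-k\eta}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the harmonic measure at $0$ of the slit disc $\{|z|<4L\}\setminus[L,4L)$. It is the image of normalized arc length on the unit circle under a Riemann map $\varphi$ onto this domain with $\varphi(0)=0$; this map is continuous on the closed unit disc by Carath\'eodory's theorem. Subharmonicity of $\log|F\circ\varphi|$ gives $\log|F(0)|\le\int\log|F|\,\dd m$ for every entire $F$ on $\mathbb C$. Moreover, $\dd m\ge c\,\dd x$ on $[2L,3L]$, since by Schwarz reflection $\varphi$ is Lipschitz on an arc that it maps onto this segment. Hence the probability measure $\nu=m^{\otimes N}$ on $\mathbb C^N$ satisfies, for all $x\in\R^N$,
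\[
\log|f(x)|\le\int\log|f(x+\zeta)|\,\dd\nu(\zeta),\qquad\nu\{\zeta\colon x+\zeta\in\omega\}\ge c^N\gamma=:\theta.
\]
Given $h\ge1$, let $w=h$ on $\omega$ and $w=1$ on $\mathbb C^N\setminus\omega$. These two bounds and Jensen's inequality yield
\[
h^\theta|f(x)|^2\le\exp\int\log\big(w|f|^2\big)(x+\zeta)\,\dd\nu(\zeta)\le\int\big(w|f|^2\big)(x+\zeta)\,\dd\nu(\zeta).
\]
For each $\zeta$ in the support of $\nu$, the integral of $(w|f|^2)(x+\zeta)$ over $x\in\R^N$ is at most $h\|f\|_{L^2(\omega)}^2+[f]^2$. Therefore
\[
h^\theta\|f\|_{L^2}^2\le h\|f\|_{L^2(\omega)}^2+[f]^2.
\]
The choice $h=\e^{5\eta/\theta}$ gives $h\|f\|_{L^2(\omega)}^2\ge\e^{3\eta}-\e^{2\eta}\ge1$, so we can take $k=5/(2\theta)$.
\end{proof}

The upper bound in $\mathbb C^N$ can be read off from the Gaussian kernel.

\begin{lemma}\label{gauss}
Let $s=1$, let $B$ be stable, and let $\|u_0\|_{L^2_\mu}=1$. For $0<t\le T$, the function $v(t)=\sqrt\rho\,u(t)$ extends to an entire function, and $[v(t)]\le\e^{C/t}$.
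\end{lemma}

\begin{proof}
The Gaussian $\sqrt\rho$ is entire. So is $u(t)$: by the Cauchy-Schwarz inequality and $Q_t^{-1}\ge Q_\infty^{-1}$, the integral \eqref{kol} converges locally uniformly for $x\in\mathbb C^N$. For real $x,y$ and $0<t\le\infty$, we have
\[
|g_t(x+\ii y)|=\e^{\frac14Q_t^{-1}y\cdot y}\,g_t(x).
\]
For $t\le T$, \eqref{ell} gives $Q_\infty\ge Q_t\ge ctI_N$, and $\e^{tB}$ is bounded. Consequently,
\[
|v(t,x+\ii y)|\le\e^{C|y|^2/t}\sqrt{\rho(x)}\,\big(\Tm(t)|u_0|\big)(x).
\]
Take the $L^2$-norm in $x$ and recall that $\Tm(t)$ is a contraction on $L^2_\mu$.
\end{proof}

We can now prove the first stability estimate.

\begin{theorem}\label{thm1}
Let $s=1$, let $B$ be stable, let $\omega$ be thick, and let $0<\varepsilon<1$. There is $C>0$ such that, for all $M>0$ and all $u_0$ with $\|u_0\|_{D((-\A_\mu)^\varepsilon)}\le M$,
\[
\|u_0\|_{L^2_\mu}\le CM\Big(\log\frac M\delta\Big)^{-\varepsilon},
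\]
provided that $\delta=\|u\|_{L^2(0,T;L^2(\omega,\dd\mu))}<M$.
\end{theorem}

\begin{proof}
Assume $\|u_0\|=1\le M$, as in Subsection \ref{norm}. Put $t_0=cM^{-1/\varepsilon}$, with $c\le T$ so small that \eqref{hol} gives $\|u(t)-u_0\|\le\frac12$ for $t\le t_0$. By Lemma \ref{gauss},
\[
\|v(t)\|_{L^2}\ge\tfrac12,\qquad[v(t)]\le\exp\big(CM^{1/\varepsilon}\big),\qquad t_0/2\le t\le t_0.
\]
Lemma \ref{key} gives $\|v(t)\|_{L^2(\omega)}\ge\exp(-CM^{1/\varepsilon})$ for these $t$. Integrating the square, we find $\delta\ge(t_0/2)^{1/2}\exp(-CM^{1/\varepsilon})$. The first factor is a constant times a power of $M$, and is absorbed by increasing $C$. This is \eqref{red} with $\beta=\varepsilon$.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 3.4]{CM}, for small $\delta$ and some $\alpha=\alpha(\varepsilon)\in(0,1)$, is
\[
\|u_0\|_{L^2_\mu}\le K\left(\frac{\Gamma(1/\phi)}{(-c_\psi p\log\delta)^{1/\phi}\phi}\right)^{\alpha}=K'|\log\delta|^{-\alpha/\phi}.
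\]
Here $p>1$ is fixed, $\phi\ge1$ and $c_\psi>0$ depend on the angle of analyticity, and the proof there gives $\alpha<\varepsilon$. If $\delta\le\min(M^2,\e^{-1})$, then $2\log(M/\delta)\ge|\log\delta|\ge1$. Thus Theorem \ref{thm1} implies this bound for every $\alpha\in(0,\varepsilon]$, and removes the angle from the rate.
\end{remark}

\begin{remark}\label{space}
In \cite{CM}, the space $D((-\A_\mu)^\varepsilon)$ is written $H^{2\varepsilon}_\mu$, and the proof uses the bound on its graph norm, as ours does. That paper also identifies this space with $\{f\colon\sqrt\rho f\in H^{2\varepsilon}(\R^N)\}$. The latter space is larger, and the theorem would be false for it. Indeed, take $N=Q=1$ and $B=-\frac12$, so that $Q_\infty=1$. Let $u_{0,n}=\rho^{-1/2}\chi(\cdot-n)$, where $\chi\in C_c^\infty(\R)$ and $\|\chi\|_{L^2}=1$. Then $\|u_{0,n}\|_{L^2_\mu}=1$, the $H^{2\varepsilon}$-norm of $\sqrt\rho\,u_{0,n}$ is constant, and $u_{0,n}\to0$ weakly in $L^2_\mu$. For $t>0$, the operator $\Tm(t)$ is compact, being diagonal in the Hermite basis with eigenvalues $\e^{-jt/2}$, $j\ge0$. By dominated convergence, the measurements tend to $0$, even for $\omega=\R$.
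\end{remark}

\section{Stability estimate with fractional diffusion in \texorpdfstring{$L^2(\R^N)$}{the unweighted space}}\label{sec4}
Here both hypotheses of Lemma \ref{key} come from Plancherel's identity. The lower bound below is an analogue of the classical bound by the Dirichlet quotient of the datum \cite{BT}.

\begin{lemma}\label{frac}
Let $s>\frac12$, $\|u_0\|_{L^2}=1$ and $\|u_0\|_{D(\A)}\le M$. For $0<t\le T$, the function $u(t)$ extends to an entire function, and
\[
[u(t)]\le\exp\big(Ct^{-1/(2s-1)}\big),\qquad\|u(t)\|_{L^2}\ge\e^{-CMt}.
\]
\end{lemma}

\begin{proof}
As in \cite{CM}, we use the bounds $ct|\xi|^{2s}\le a_t(\xi)\le Ct|\xi|^{2s}$, which follow from \eqref{ell}. Since $2s>1$, formula \eqref{fou} and Fourier inversion show that $u(t)$ is entire. In terms of the probability measure $\dd P=(2\pi)^{-N}|\widehat{u_0}|^2\dd\xi$, Plancherel's identity reads
\begin{equation}\label{pl}
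\e^{t\tr B}\|u(t,\cdot+\ii y)\|^2=\int\exp\big(-2y\cdot\e^{tB^\top}\xi-2a_t(\xi)\big)\,\dd P(\xi).
\end{equation}
For $y\in[-4L,4L]^N$, the exponent is at most $\sup_{r\ge0}(Cr-2ctr^{2s})\le C't^{-1/(2s-1)}$. This proves the upper bound.

Now take $y=0$. By Fatou's lemma and \eqref{pl},
\[
2c\int|\xi|^{2s}\dd P\le\lim_{t\downarrow0}\frac{1-\e^{t\tr B}\|u(t)\|^2}{t}=-\tr B-2\operatorname{Re}\langle\A u_0,u_0\rangle_{L^2}\le CM.
\]
Jensen's inequality in \eqref{pl} then gives $\e^{t\tr B}\|u(t)\|^2\ge\exp(-2\int a_t\,\dd P)\ge\e^{-CMt}$. The lower bound follows, since $M\ge1$.
\end{proof}

Choosing the time so as to balance these two bounds gives the second stability estimate.

\begin{theorem}\label{thm2}
Let $s>\frac12$ and let $\omega$ be thick. There is $C>0$ such that, for all $M>0$ and all $u_0$ with $\|u_0\|_{D(\A)}\le M$,
\[
\|u_0\|_{L^2}\le CM\Big(\log\frac M\delta\Big)^{-2s},
\]
provided that $\delta=\|u\|_{L^2(0,T;L^2(\omega))}<M$.
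\end{theorem}

\begin{proof}
Assume $\|u_0\|=1\le M$, and put $t_0=TM^{-1+1/(2s)}\le T$. For $t_0/2\le t\le t_0$, both $Mt$ and $t^{-1/(2s-1)}$ are at most $CM^{1/(2s)}$. Lemmas \ref{frac} and \ref{key} give $\|u(t)\|_{L^2(\omega)}\ge\exp(-CM^{1/(2s)})$ for these $t$. Integrating the square and absorbing the factor $(t_0/2)^{1/2}$ as before, we obtain \eqref{red} with $\beta=2s$.
\end{proof}

\begin{remark}
Let $\delta_1=\|u\|_{H^1(0,T;L^2(\omega))}$. Since $\delta\le\delta_1$ and $2s>1$, Theorem \ref{thm2} gives
\[
\|u_0\|_{L^2}\le\frac{-CM}{\log(\delta_1/M)}\qquad\text{whenever }\delta_1\le M/\e.
\]
This is \cite[Theorem 4.2]{CM}.
\end{remark}

\section{Conclusion and further comments}
Both estimates follow from Lemma \ref{key}, applied on one time interval whose position depends on $M/\|u_0\|$. The equation enters only through a lower bound for $\|u(t)\|$ and an upper bound for the complex extension of the solution.

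The same argument applies to the hypoelliptic case raised in \cite[Section 5]{CM}, with a smaller exponent. Let $s>\frac12$, and suppose that $Q$ is only positive semidefinite while $Q_t$ is invertible for $t>0$. Formula \eqref{fou} remains valid \cite{AB}. As $\det Q_t$ is analytic in $t$ and $Q_t$ is bounded on $[0,T]$, we have $Q_t\ge ct^jI_N$ there, for some $j\ge1$. It follows that $a_t(\xi)\ge ct^\ell|\xi|^{2s}$ with $\ell=j\max(1,s)$: for $|\xi|=1$, use the boundedness of the integrand if $s\le1$, and H\"older's inequality if $s>1$. Identity \eqref{pl} now gives $[u(t)]\le\exp(Ct^{-\ell/(2s-1)})$ when $\|u_0\|=1$. Moreover, $\|u(t)-u_0\|\le CMt$ when $\|u_0\|_{D(\A)}\le M$. Taking $t_0=c/M$ and arguing as for Theorem \ref{thm1}, we obtain \eqref{goal} in $L^2$ for thick $\omega$, with $\beta=(2s-1)/\ell$.

We do not claim that these exponents are optimal. Fractional diffusion with an invariant measure, also mentioned in \cite{CM}, is not covered, because Lemma \ref{gauss} relies on the Gaussian form of the kernel and of the weight.

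\end{document}
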